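\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tT}{\tilde{\Theta}}
\allowdisplaybreaks

\begin{document}
\title{Bridging Local and Central Privacy in Federated Learning via Opportunistic Mobile Relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much privacy the mobile clients of a Federated Learning (FL) system can gain from meeting one another. With $N$ clients, $d$ parameters and privacy level $\eps$, the optimal error for well-conditioned strongly convex losses is about $d/(\eps^2N)$ if the server is untrusted and clients never meet. It is about $1/N+d/(\eps^2N^2)$ if the server is trusted. We consider an untrusted server and an arbitrary meeting graph, in which each pair of clients can exchange a limited number of bits out of the server's sight. We define a cut quantity of this graph and prove that it bounds the error of every interactive protocol from below. We also propose a relaying algorithm, PrivMobile, which attains the bound up to logarithmic factors on every graph if $d\le\eps^2\sqrt N$ and a meeting carries polylogarithmically many bits, or if a meeting carries a model-sized message. For uniformly random meetings we determine the optimal error in every dimension. Below one meeting per client, relaying gains at most a logarithmic factor. Above this threshold the error is $\tT(1/N+d/(\eps^2N^2)+d/(N\bar B))$, where $\bar B$ is the number of bits that a client exchanges at its meetings. No trusted shuffler or computational assumption is used.
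\end{abstract}

\section{Introduction}
In federated learning (FL), clients keep their data and send model updates to a server \cite{mcmahan}. Since updates can reveal the data, the server's view is often required to be differentially private. The cost of this requirement depends on trust. If each of the $N$ clients must hide its own update, the error due to privacy is $N$ times larger than if a trusted server adds noise once \cite{djw,dr,bst}. Systems usually recover this factor with a trusted shuffler or with cryptographic secure aggregation.

Mobile networks offer another resource. Vehicles and phones pass one another and can communicate over short-range links that the server does not observe. Bian and Xu \cite{bx} used such meetings to relay updates in their algorithm FedMobile. They remarked that a relayed message mixes the updates of several clients, and they let a sender add noise that is cancelled later. Both features were proposed as ways to improve privacy, but their theorems concern convergence only. This leaves open how much privacy the meetings can provide.

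Two difficulties arise. First, meetings are irregular and brief. Some clients meet daily, others never meet, and a meeting may carry far fewer bits than a model has parameters. An algorithm must decide which clients to combine and over which links. Second, a lower bound must allow unlimited interaction with the server. Bounds for local privacy do not apply, because clients share secrets, and communication lower bounds do not apply, because messages to the server are free. The contributions of this paper are as follows.
\begin{itemize}
\item We associate a number $\cE(B)$ with every matrix $B$ of meeting capacities. Every private protocol has error at least $\min\{1,\cE(B)\}/160$, on every graph and in every dimension (Theorem~\ref{thm:lower}). The local and central rates are the two extreme cases.
\item We propose PrivMobile, which uses meetings only to exchange random bits. By a duality between cuts and packings of relay trees, it attains $\cE(B)$ up to logarithmic factors on every graph, in the two regimes stated in Theorem~\ref{thm:upper}.
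\item For uniformly random meetings, we determine the optimal error in every dimension (Theorem~\ref{thm:random}). It has a phase transition at one meeting per client. Above it, about $\min\{d,\eps^2N\}$ secret bits per client are necessary and sufficient for the accuracy of a trusted server.
\item We extend the algorithm to non-convex objectives with arbitrary client data (Theorem~\ref{thm:nonconvex}).
\end{itemize}

The guarantees are information-theoretic. They assume that all parties follow the protocol and that the server does not collude with clients. We do not optimize training time or logarithmic factors. For general graphs with both a large dimension and short meetings, a gap between our bounds remains.

Section II discusses earlier work and Section III gives the model. Section IV describes PrivMobile, and Section V analyzes it and proves the lower bound. Section VI treats random meetings, Section VII treats general objectives, and Section VIII concludes. The lemmas are proved in the appendices.

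\section{Related Work}
\subsection{Private Federated Learning}
Optimal rates are known in the local model \cite{djw}, including fully interactive protocols \cite{dr}, and in the central model \cite{bst,cwz}. Secure aggregation \cite{bonawitz} gives central accuracy without a trusted server, and its communication cost is studied in \cite{cckS}. With a trusted shuffler, $\tO(\min\{d,\eps^2N\})$ short messages per client suffice for mean estimation \cite{csok,asi}, and this many are necessary \cite{asi}. These are the closest results to Theorem~\ref{thm:random}, which has the same threshold. Our theorem needs no shuffler, and its lower bound counts only secret bits while allowing unlimited interaction with the server.

Our lower bound builds on three known ideas. Privacy limits mutual information \cite{mcgregor,bs}. Mutual information limits Fisher information \cite{bo}. An accurate estimator must correlate with the scores of its samples \cite{gl,cwz}. We apply these ideas after revealing the conversations across a cut, and we let the cut depend on the set of clients under consideration.

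\subsection{Privacy from Relaying and Pairwise Keys}
Noise that cancels along the edges of a graph is analyzed in \cite{gopa,decor}. There, neighbors share model-sized noise vectors or pseudorandom seeds. Network shuffling \cite{liew} amplifies privacy by relaying reports along random walks. Privacy on trust graphs \cite{trust} lets each user share data with its neighbors and relates the error to domination parameters. These works do not determine the best accuracy under a limit on the bits carried by each link. Rates for information-theoretic secure aggregation are studied in, for example, \cite{yi,zhang}, where the task is exact summation with perfect secrecy.

Steiner tree packing was used for secret key generation in \cite{nn}. Our duality argument uses the region-growing lemma of Leighton and Rao \cite{lr}. PrivMobile also uses amplification by secret sampling \cite{klnrs,csok}, and it hides traffic by chaffing \cite{rivest} with hash functions of limited independence \cite{wc}.

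\section{Model and Preliminaries}
There is one server and a set $V$ of $N\ge2$ clients. Client $i$ holds data $\zeta_i$, which may be an entire local dataset. Except in Section VII, the $\zeta_i$ are independent draws from an unknown population, and the goal is
\begin{align}
\min_{x\in\mathcal X} f(x)=\E_\zeta[F(x,\zeta)],
\end{align}
where $\mathcal X$ is the unit ball of $\mathbb R^d$. We fix a constant $\kappa\ge1$.

\begin{assumption}\label{as}
On $\mathcal X$, every $F(\cdot,\zeta)$ is $1$-strongly convex and $\kappa$-smooth, and $\|\nabla F(x,\zeta)\|\le2\kappa$. Some $x^*\in\mathcal X$ satisfies $\nabla f(x^*)=0$.
\end{assumption}

The \emph{error} of an output $\hat x\in\mathcal X$ is $\E\|\hat x-x^*\|^2$. Up to constants, it equals both $\E f(\hat x)-f(x^*)$ and $\E\|\nabla f(\hat x)\|^2$. Mean estimation is the case of quadratic $F$.

\textbf{Mobility Model}. As in \cite{bx}, every client meets the server at bounded intervals, and clients also meet one another. Mobility is independent of the data. Let the integer $B_{ij}\ge0$ be the total number of bits that clients $i$ and $j$ can exchange at their meetings. Their direct conversation, including any choice of timing, takes at most $2^{B_{ij}}$ values. The pairs with $B_{ij}>0$ are the links of the \emph{meeting graph}. The matrix $B$ is public.

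A \emph{protocol} is any finite sequence of possibly empty messages in a fixed order. Each message depends on the sender's data, coins and previously received messages. The parties start with independent coins, and communication with the server is unrestricted. The lower bound allows meetings at any point of the protocol. PrivMobile first collects keys at the meetings and then trains, so their order does not matter.

\textbf{Privacy Model}. The server's view $\Pi$ consists of its coins and all messages that it sends or receives. The output is a function of $\Pi$. A protocol is \emph{private} if
\begin{align}
\Pr[\Pi\in E\mid\zeta]\le e^\eps\Pr[\Pi\in E\mid\zeta']+\delta
\label{eq:dp}
\end{align}
for all events $E$ and all datasets $\zeta,\zeta'$ that differ at one client. We assume $0<\eps\le1$ and $0<\delta\le\eps^2/(3d)$. Let $\cR(B)$ be the smallest worst-case error of a private protocol under Assumption~\ref{as}.

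We write $\Lambda=\lceil C\ln(2Nd/\delta)\rceil$ for a large constant $C$. Constants may depend on $\kappa$, and $\tO$ and $\tT$ hide powers of $\Lambda$. We take $C$ so large that each of the fixed polynomials in $N,d,1/\eps,\Lambda$ appearing below is at most $\delta e^{\Lambda/2}$.

\textbf{Cut Error}. For $A\subseteq V$ and an integer $s\ge1$, let $\cut_s(A)$ be the least total capacity of a set of links whose removal leaves at most $s$ members of $A$ in each connected component.

\begin{definition}
For nonempty $A\subseteq V$, let
\begin{align}
\Phi(A)=\min\Big\{d|A|,\ \min_{s\ge1}s\big(\eps^2|A|+\cut_s(A)\big)\Big\}.
\end{align}
The \textbf{cut error} of the meeting graph is
\begin{align}
\cE(B)=\min_{w}\max_{\emptyset\ne A\subseteq V}\frac{d\,w(A)^2}{\Phi(A)},
\end{align}
where $w$ ranges over probability vectors on $V$ and $w(A)=\sum_{i\in A}w_i$.
\end{definition}

The quantity $\Phi(A)$ will bound the information that the clients in $A$ can supply about $x^*$. It is non-decreasing in $A$. The vector $w$ describes how much the output relies on each client. With no links, $\cE=d/(\eps^2N)$, which is the local rate and the largest possible value. For a connected graph with very large capacities, $\cE=\max\{1/N,d/(\eps^2N^2)\}$, which is the central rate.

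\begin{table}[t]
\centering
\caption{Key Notations}
\begin{tabular}{cl}
\toprule
\textbf{Symbol}&\textbf{Semantics}\\
\midrule
$B_e$ & bits available on link $e$\\
$\cR(B)$, $\cE(B)$ & optimal error and cut error\\
$\Lambda$ & logarithmic parameter\\
$a$, $m$ & team size and number of teams in a pool\\
$n$ & effective number of participating clients\\
$M$ & base number of measurements\\
$L_e$ & expected uses of link $e$ in $M$ measurements\\
$\tau$ & noise scale of a measurement\\
\bottomrule
\end{tabular}
\end{table}

\section{PrivMobile}
PrivMobile learns from scalar measurements of the gradient. In each measurement, a team of clients adds its values along a relay tree, so that a single noise term hides the whole team. The team may also be selected secretly from several candidates.

\subsection{Relay Plans}
\begin{definition}
A \textbf{pool} consists of a client called the hub, disjoint teams $A_1,\dots,A_m\subseteq V$ of size $a$, and trees $T_1,\dots,T_m$ in the meeting graph. Tree $T_j$ contains $A_j$ and the hub. A \textbf{plan} with integer parameters $(n,a,m,M)$ is a distribution over pools such that
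\begin{align}
\Pr[i\in A_1\cup\dots\cup A_m]\le\frac{4ma}{n}\quad\text{for all }i,
\end{align}
where $n\le N$ and $n/(2ma)\le M\le dN^2$. The \textbf{load} of link $e$ is $L_e=M\Pr[e\in T_j]$, where $j$ is uniform.
\end{definition}

A tree may pass through clients outside its team, who act only as relays. The base noise scale of a plan is
\begin{align}
\bar\tau=\Lambda^2\sqrt a+\frac{\Lambda^5}{\eps}\sqrt{\frac{Ma}{nm}}.
\label{eq:tau}
\end{align}

\subsection{Measuring a Gradient via Relaying}
A measurement takes a model $x$ and an integer $\tau\ge\bar\tau$. Arithmetic is modulo $8\tau$, with representatives in $[-4\tau,4\tau)$. The noise density on this circle is
\begin{align}
\nu(z)=\frac1{16\tau}+\frac{(\tau-|z|)_+}{2\tau^2}.
\end{align}
Thus the noise is uniform with probability $1/2$, and otherwise is symmetric and supported on $[-\tau,\tau]$.

\underline{PAD} (by server): Draw a pool and a uniform $\xi\in\{\pm1\}^d$, and announce them with $x$. Draw a uniform $K\in\mathbb Z_{8\tau}$. Independently for each team, draw uniform pads $k_i\in\mathbb Z_{8\tau}$ subject to their sum being $K$. Send $k_i$ to client $i$ only.

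\underline{SELECT} (by hub): Secretly draw a uniform $j\in\{1,\dots,m\}$ and pass it down $T_j$.

\underline{COMBINE} (by relays): Each $i\in A_j$ rounds $\langle\xi,\nabla F(x,\zeta_i)\rangle$ without bias to an adjacent integer $\tilde v_i$, and clips the result to $v_i\in[-\Lambda,\Lambda]$. The numbers $v_i+k_i$ are added along $T_j$ toward the hub.

\underline{RELEASE} (by hub): Add noise $Z\sim\nu$ to the total and upload it.

\underline{DECODE} (by server): Subtract $K$ and add independent noise $Z'\sim\nu$. Call the result $o$, and return $\hat g=4o\xi/a$.

Let $y=\sum_{i\in A_j}v_i$, so that $o=y+Z+Z'$ on the circle. With probability $3/4$ at least one noise term is uniform, and then $o$ has mean zero. Otherwise no wraparound occurs if $|y|\le\tau$. Hence
\begin{align}
\E[4o\mid y]=y\ \text{ if }|y|\le\tau,\qquad \|\hat g\|_\infty\le\frac{16\tau}{a}.
\label{eq:unbiased}
\end{align}

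\textbf{Remark}: If $m=1$ or $a\ge2$, the partial sums that any one relay receives are independent of the data. Given the relay's own pad, the pads of the other members of the selected team are independent and uniform.

\subsection{Hiding the Relay Traffic}
Clients need not meet when a tree is used. Their messages travel through the server, which must learn neither their contents nor whether they were sent.

Fix a prime $q\in[e^{3\Lambda},2e^{3\Lambda}]$. At their meetings, the endpoints of each link $e$ with $L_e>0$ share a uniformly random polynomial $h_e$ over $\mathbb F_q$ with
\begin{align}
t_e=\lceil4\Lambda^5(L_e+1)\rceil
\end{align}
coefficients. This is the only use of the meetings.

A measurement has $2N$ steps. In every step, one packet is sent in each direction of every keyed link, and the packets of a link are numbered consecutively. If packet number $t$ carries a message $z$, its value is $z+h_e(t)$. Otherwise it is \emph{chaff}, a uniform element of $\mathbb F_q$. The receiver subtracts $h_e(t)$ and accepts the result if it lies in $[0,e^\Lambda-1]$. A client at depth $u$ in $T_j$ receives $j$ in step $u$ and sends its partial sum, coded in $\{0,\dots,8\tau-1\}$, in step $2N-u$.

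\subsection{Updating the Global Model}
Define
\begin{align}
\bar r&=\frac{\bar\tau}{a}\sqrt{\frac dM}+\frac{\Lambda}{\sqrt n},\\
r_k&=\max\Big\{2\Big(1-\frac1{4\kappa^2}\Big)^k,\ \bar r\Big\}.
\end{align}
Start at $x^0=0$. In round $k=0,\dots,\Lambda-1$, take $\Lambda^4M$ independent measurements at $x^k$ with $\tau_k=\lceil\Lambda ar_k+\bar\tau\rceil$. Let $g^k$ be their average, and let $x^{k+1}$ be the projection of $x^k-g^k/\kappa^2$ onto $\mathcal X$. The output is $x^\Lambda$.

\section{Privacy and Convergence Analysis}
\subsection{PrivMobile with a Given Plan}
\begin{lemma}\label{lem:privacy}
Any sequence of at most $\Lambda^5M$ measurements, at models computed from earlier values of $\hat g$ and with prescribed scales $\bar\tau\le\tau\le e^{\Lambda/2}$, is private. It uses $O(\Lambda^6(L_e+1))$ bits on each link with $L_e>0$ and none on other links. If $m=1$, then (\ref{eq:dp}) also holds for the joint view of all clients other than the one whose data are changed.
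\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{lem:conv}
Under Assumption~\ref{as}, PrivMobile with a plan satisfying $M\ge d$ has error
\begin{align}
\tO\Big(\frac1n+\frac d{Ma}+\frac d{\eps^2nma}\Big).
\end{align}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\textbf{Remark}: The three terms come from the finite population, the limited number of relayed values, and privacy. The last term is the local rate divided by the pool size $ma$.

\subsection{A Lower Bound for All Protocols}
Let $F(x,\zeta)=\frac12\|x-\zeta/\sqrt d\|^2$, where $\zeta\in\{\pm1\}^d$ has independent coordinates and mean $\theta\in[-\frac12,\frac12]^d$. Assumption~\ref{as} holds with $x^*=\theta/\sqrt d$. Draw the coordinates of $\theta$ independently from the density $2\cos^2(\pi t)$. The score $S_i$ of client $i$ has coordinates $(\zeta_{ij}-\theta_j)/(1-\theta_j^2)$. Write $S_A=\sum_{i\in A}S_i$.

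\begin{lemma}\label{lem:score}
For every private protocol and every nonempty $A\subseteq V$,
\begin{align}
\E\big\|\E[S_A\mid\theta,\Pi]\big\|^2\le8\Phi(A).
\end{align}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $B$ and every $d$,
\begin{align}
\cR(B)\ge\frac1{160}\min\{1,\cE(B)\}.
\end{align}
\end{theorem}
\begin{proof}
Suppose that a private protocol has worst-case error $\alpha\le1/160$. The vector $Y=\sqrt d\,\hat x-\theta$ satisfies $\E\|Y\|^2\le\alpha d$. The prior density $p$ of $\theta$ vanishes on the boundary of the cube, and $\E\|\nabla\ln p(\theta)\|^2=4\pi^2d$. The law of $\Pi$ given the data does not depend on $\theta$. Integration by parts in each coordinate of $\theta$ therefore gives
\begin{align}
\E\langle Y,\ S_V+\nabla\ln p(\theta)\rangle=d.
\end{align}
Put $c_i=\E\langle Y,S_i\rangle/d$. By the Cauchy--Schwarz inequality, $\sum_ic_i\ge1-2\pi\sqrt\alpha\ge1/2$. Since $Y$ is a function of $(\theta,\Pi)$, Lemma~\ref{lem:score} gives
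\begin{align}
\sum_{i\in A}c_i\le\sqrt{8\alpha\Phi(A)/d}\quad\text{for all nonempty }A.
\label{eq:c}
\end{align}
Let $w$ be the probability vector proportional to the positive parts of the $c_i$. Apply (\ref{eq:c}) to $\{i\in A:c_i>0\}$ and use the monotonicity of $\Phi$. This yields $w(A)^2\le32\alpha\Phi(A)/d$ for every $A$, so $\cE(B)\le32\alpha$.
\end{proof}

\subsection{Choosing the Plan}
We next show that large cuts force the existence of a good plan. Let $\ell=\lceil\log_2N\rceil+2$.

\begin{lemma}\label{lem:packing}
Let $U\subseteq V$ have size $n$, let $a$ be a power of two, and let $D>0$. Suppose that $\cut_s(A)\ge D/s$ for all $s\le8a$ and all $A\subseteq U$ with $|A|\ge n/(4\ell)$. Then there are a random team $A\subseteq U$ of size $a$ and a random tree $T$ containing it such that, for all $i$ and $e$,
\begin{align}
\Pr[i\in A]\le\frac{4a}n,\qquad\Pr[e\in T]=O\Big(\frac{\ell^2aB_e}{D}\Big).
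\end{align}
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

Let $b_0$ be the smallest positive capacity, with $b_0=\infty$ if there are no links, and put
\begin{align}
\chi(B)=\max\Big\{1,\ \min\Big\{\frac{\sqrt{d\,\cE(B)}}{\eps},\ \frac d{b_0}\Big\}\Big\}.
\end{align}

\begin{theorem}\label{thm:upper}
There is an integer $P=\tO(1)$ with the following properties.

(1) For every $B$, PrivMobile has a plan with $m=1$ whose error is $\tO(\cE(B))$ and which uses at most $P\chi(B)B_e$ bits on each link $e$.

(2) Suppose that either (i) $b_0\ge2P^2$ and $d\,\cE(B)\le\eps^2$, or (ii) $b_0\ge2P^2d$. Then
\begin{align}
\cR(B)=\tT\big(\min\{1,\cE(B)\}\big).
\end{align}
\end{theorem}
\begin{proof}
(1) Let $w$ attain the minimum defining $\cE=\cE(B)$. The weights below $1/(2N)$ total at most $1/2$, and the others fall in at most $\ell$ dyadic ranges. Hence some set $U$, of size $n$, has $w_i\ge1/(4\ell n)$ for all $i\in U$. Put
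\begin{align}
\Gamma=\frac{d}{2^{11}\ell^4\cE},\qquad s^*=\frac{\Gamma}{\eps^2n}.
\end{align}
Every $A\subseteq U$ with $|A|\ge n/(8\ell)$ has $w(A)\ge1/(32\ell^2)$, and so $\Phi(A)\ge2\Gamma$. Consequently, for these sets,
\begin{align}
\cut_s(A)\ge\Gamma/s\quad\text{for all }s\le s^*.
\label{eq:cutG}
\end{align}
Since $\Phi(U)\le\min\{dn,\eps^2n^2\}$, we also have
\begin{align}
dn\ge2\Gamma,\qquad\eps^2n^2\ge2\Gamma.
\label{eq:n}
\end{align}

If $s^*<128\ell$, let a uniform client of $U$ be both team and hub, and take $M=dn$. No link is used. By Lemma~\ref{lem:conv} and (\ref{eq:n}), the error is $\tO(1/n+ds^*/\Gamma)=\tO(\cE)$.

Otherwise let $a$ be the largest power of two not exceeding $s^*/(128\ell)$. We need a second cut bound. Let $A_0$ consist of the members of $U$ whose connected component contains at most $s^*$ members of $U$. Then $\cut_{\lfloor s^*\rfloor}(A_0)=0$, so $|A_0|<n/(8\ell)$ by (\ref{eq:cutG}).

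If $A\subseteq U$ and $|A|\ge n/(4\ell)$, then $A\setminus A_0$ has at least $n/(8\ell)$ members, and they lie in at most $n/s^*$ components. Removing a link creates at most one new component. For $s\le8a$, leaving at most $s$ members of $A$ per component thus requires the removal of at least
\begin{align}
\frac n{8\ell s}-\frac n{s^*}\ge\frac n{16\ell s}
\end{align}
links. Therefore Lemma~\ref{lem:packing} applies with $D=\max\{\Gamma,nb_0/(16\ell)\}$.

Use its team and tree, with any team member as hub, and take $M=\lceil\max\{d,\Gamma/a,n/a\}\rceil$. This is a plan with $m=1$. By Lemma~\ref{lem:conv} and (\ref{eq:n}), its error is $\tO(d/\Gamma)=\tO(\cE)$. Its loads are $\tO(B_e\max\{1,da/D\})$. Finally,
\begin{align}
\frac{da}D\le\frac d{\eps^2n}\le\frac d{\eps\sqrt\Gamma}=\tO\Big(\frac{\sqrt{d\cE}}\eps\Big),\qquad\frac{da}D\le\frac{16\ell d}{b_0}.
\end{align}
Lemma~\ref{lem:privacy} and $B_e\ge1$ give the bound on bits.

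(2) Apply part (1) to $B'=\lfloor B/(2P^2)\rfloor$. Since $B'\ge B/(4P^2)$, we have $\cE(B')\le4P^2\cE(B)$. In case (i), $\chi(B')\le2P$. In case (ii), $\chi(B')=1$. In both cases the protocol uses at most $2P^2B'_e\le B_e$ bits on link $e$. The output $\hat x=0$ has error at most one, and Theorem~\ref{thm:lower} supplies the lower bound.
\end{proof}

\textbf{Remark}: Since $\cE(B)\le d/(\eps^2N)$, the inequality $d\,\cE(B)\le\eps^2$ holds on every graph when $d\le\eps^2\sqrt N$. Case (ii) asks that a meeting carry a model-sized message, as it does in FedMobile. In both cases a client is protected from the server and, separately, from all other clients acting together.

The value of a secret bit depends on where it is exchanged, as the next example shows.

\begin{proposition}
Let the clients form at least three fleets of size $c$, with $B_{ij}\ge dN$ inside each fleet. Let single links of $b$ bits join the fleets in a ring. Then
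\begin{align}
\cE(B)=\max\Big\{\frac1N,\ \frac d{\eps^2N^2},\ \frac d{N(\eps^2c+b)}\Big\}.
\end{align}
\end{proposition}
\begin{proof}
For the lower bound take $A=V$ and $s\in\{c,N\}$. For the upper bound take $w$ uniform. A cut that splits a fleet costs at least $dN$. Any other feasible cut requires $s\ge c|A|/N$, and unless $s\ge|A|$ it costs at least $b|A|/s$. Thus $\Phi(A)\ge\min\{d|A|,\ \eps^2|A|^2,\ \eps^2c|A|^2/N+b|A|\}$, which gives the claim.
\end{proof}

Here only $Nb/c$ bits cross between fleets, yet they contribute $Nb$ to the denominator. Each such bit can hide a value that summarizes a whole fleet.

\section{Random Meetings}
In the model of \cite{bx}, a client meets a random partner with probability $\rho$ per slot, and so has $\lambda=\rho T$ meetings on average in $T$ slots. We use the version with independent pairs: each pair has met with probability $\lambda/N$, and a meeting carries $b$ bits. A client exchanges about $\bar B=\lambda b$ bits in total. Constants may now also depend on a fixed $\gamma>0$.

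\begin{theorem}\label{thm:random}
With probability tending to one as $N\to\infty$, the meeting graph satisfies the following for every $d$.

(1) If $\lambda\le1-\gamma$, then for every $b$,
\begin{align}
\cR(B)=\tT\Big(\min\Big\{1,\frac d{\eps^2N}\Big\}\Big).
\end{align}

(2) If $\lambda\ge1+\gamma$ and $b\ge\Lambda^9$, then
\begin{align}
\cR(B)=\tT\Big(\min\Big\{1,\frac1N+\frac d{\eps^2N^2}+\frac d{N\lambda b}\Big\}\Big).
\end{align}
\end{theorem}
\begin{proof}
(1) All components have size $O(\log N)$ \cite{er}, so $\Phi(V)=O(\eps^2N\log N)$. Apply Theorem~\ref{thm:lower} with $\cE\ge d/\Phi(V)$. For the upper bound, use Lemma~\ref{lem:conv} with a uniform one-client team, $n=N$ and $M=dN$.

(2) There are at most $\lambda N$ links. The choices $s=N$ and $s=1$ give $\Phi(V)\le\min\{dN,\eps^2N^2,2N\lambda b\}$, and the lower bound follows.

For the upper bound, we first find a subgraph on a set $U$ of $n=\Omega(N)$ clients with edge expansion $h=\Omega(\lambda/\log N)$. This means that every set of $k\le n/2$ of its vertices has at least $hk$ outgoing links in the subgraph. If $\lambda\ge48\ln N$, take $U=V$ and $h=\lambda/4$. By the Chernoff bound, a given set fails with probability at most $e^{-k\lambda/16}\le N^{-3k}$, and a union bound applies. For smaller $\lambda$, use the theorem that $G(N,(1+\gamma)/N)$ contains, with probability tending to one, a subgraph of linear size and constant expansion \cite{kriv}.

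By the uniform multicommodity flow theorem of \cite{lr}, all pairs in $U$ can simultaneously route $\Omega(h/(n\log n))$ units of flow over links of unit capacity. Hence two independent uniform vertices can be joined by a random path that uses each link with probability $O(\log n/(hn))$.

Choose a uniform hub in $U$ and, independently, $m=\lfloor n/2\rfloor$ uniformly random disjoint pairs as teams. Let $T_j$ be a spanning tree of the union of the two random paths from $A_j$ to the hub. Take
\begin{align}
a=2,\qquad M=\big\lceil\min\{N\lambda b/\Lambda^9,\ dN^2\}\big\rceil.
\label{eq:M}
\end{align}
The loads are $O(M\Lambda^2/(\lambda N))=O(b/\Lambda^7)$. By Lemma~\ref{lem:privacy}, each link needs $O(b/\Lambda)$ bits, which is at most $b$ when $C$ is large. If $M\ge d$, Lemma~\ref{lem:conv} gives the claimed error. If $M<d$, then $d/(N\lambda b)\ge\Lambda^{-9}$ and the output $\hat x=0$ suffices.
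\end{proof}

\textbf{Remark}: Below the threshold, longer meetings do not help. Above it, the number and length of meetings matter only through their product $\bar B$. When the central error is below one, it is reached at $\bar B=\tT(1+\min\{d,\eps^2N\})$. For large models this number depends on $d$ only through logarithms.

\section{The General Case}
The plan of Section VI needs neither convexity nor identically distributed data. Consider the objective of \cite{bx}, $f=\frac1N\sum_if_i$ on $\mathbb R^d$, where $f_i=F(\cdot,\zeta_i)$ and the data are arbitrary and fixed.

\begin{theorem}\label{thm:nonconvex}
Suppose that every $f_i$ is $\kappa$-smooth, that $\|\nabla f_i\|\le2\kappa$, and that $f(0)-\inf f\le\kappa$. Let $\lambda\ge48\ln N$ and $b\ge\Lambda^9$. With probability tending to one over the meeting graph, a private protocol attains
\begin{align}
\E\|\nabla f(\hat x)\|^2=\tO\bigg(\sqrt{\frac d{\eps^2N^2}+\frac d{N\lambda b}}\bigg).
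\end{align}
\end{theorem}
\begin{proof}
Use the plan (\ref{eq:M}) with $U=V$ and $\tau=\lceil\bar\tau\rceil$. Take $M$ steps $x^{t+1}=x^t-\eta\hat g^t$ from $x^0=0$, with one measurement per step, and output a uniformly chosen $x^t$ with $t<M$. Lemma~\ref{lem:privacy} gives privacy.

We always have $|y|\le2\Lambda\le\tau$, and each team member is uniform on $V$. By Hoeffding's inequality, clipping occurs with probability at most $4e^{-\Lambda}$. So (\ref{eq:unbiased}) gives $\|\E[\hat g^t\mid x^t]-\nabla f(x^t)\|\le1/N$ and $\|\hat g^t\|^2\le Q:=64\tau^2d$. By smoothness,
\begin{align}
\E f(x^{t+1})\le{}&\E f(x^t)-\frac\eta2\E\|\nabla f(x^t)\|^2\nonumber\\
&+\frac\eta{2N^2}+\frac{\kappa\eta^2Q}2.
\end{align}
Summing with $\eta=(QM)^{-1/2}$ gives $\E\|\nabla f(\hat x)\|^2\le3\kappa\sqrt{Q/M}+N^{-2}$. Now substitute (\ref{eq:tau}) and (\ref{eq:M}).
\end{proof}

\textbf{Remark}: Once $\bar B\ge\eps^2N$, this is the usual rate of noisy stochastic gradient descent with a trusted server. We do not claim that it is optimal for non-convex objectives.

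\section{Conclusion}
This paper quantifies the privacy that mobile clients obtain from their meetings. A cut quantity of the meeting graph bounds the error of every private protocol. PrivMobile attains it up to logarithmic factors on every graph in the two regimes of Theorem~\ref{thm:upper}, and for random meetings in every dimension. Two questions remain open. One is the optimal error on general graphs when the dimension is large and meetings are short. The other is the corresponding characterization when some clients collude with the server.

\appendices
\section{Proof of Lemma \ref{lem:privacy}}
The key on link $e$ has $t_e\lceil\log_2q\rceil=O(\Lambda^6(L_e+1))$ bits. We use the Chernoff bound in the following form: a binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

\underline{Packets}. Define an \emph{ideal} execution by two changes. Receivers are told which packets carry messages. Messages beyond the first $t_e$ on link $e$ are delivered secretly, and chaff is sent in their place.

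The number of messages on $e$ is twice a binomial variable with mean at most $\Lambda^5L_e$, so it exceeds $t_e$ with probability at most $e^{-\Lambda}$. There are at most $e^\Lambda$ packets in all, and each chaff packet passes the receiver's test with probability at most $e^{-2\Lambda}$. For every dataset, the real and ideal executions therefore agree except with probability $\delta_1=(N^2+1)e^{-\Lambda}$.

In the ideal execution, the positions and contents of the messages are independent of the keys and the chaff. The values of $h_e$ at any $t_e$ distinct points are independent and uniform. Thus the packets are jointly uniform and independent of the data and of the rest of the server's view. We may ignore them.

\underline{One measurement}. Condition on the past, the pool, $\xi$ and the pads. The upload is then equivalent to $y+Z$. Draw and fix rounded values for all members of the pool, and let $y_j$ be the sum of the clipped values in team $j$. The density of $y+Z$ at $z$ is
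\begin{align}
\frac1m\sum_{j=1}^m\nu(z-y_j)\ge\frac1{16\tau}.
\end{align}
If client $i$ belongs to no team, this density does not depend on $\zeta_i$. Otherwise, changing $\zeta_i$ changes one $y_j$ by at most $2\Lambda$. Since $\nu$ is $1/(2\tau^2)$-Lipschitz on the circle, the density changes by at most $\Lambda/(m\tau^2)$. The likelihood ratio is therefore at most $e^{\eps_0}$, where
\begin{align}
\eps_0=\frac{16\Lambda}{m\bar\tau}.
\end{align}
Averaging over the rounded values preserves this bound.

\underline{Composition}. The pools are independent of the data, so we may condition on all of them. Since $Mma\ge n/2$, client $i$ belongs to a team in at most $H=8\Lambda^5Mma/n$ pools, except with probability $e^{-\Lambda}$. By (\ref{eq:tau}),
\begin{align}
H\eps_0^2\le\frac{2048\,\eps^2}{\Lambda^3}\le\frac{\eps^2}{16\Lambda}.
\end{align}
The advanced composition theorem \cite{drv} states that at most $H$ adaptively chosen $\eps_0$-private mechanisms are together $(\eps',e^{-\Lambda})$-private, with $\eps'=\eps_0\sqrt{2H\Lambda}+H\eps_0(e^{\eps_0}-1)$. Here $\eps'\le\eps$. The real execution therefore satisfies (\ref{eq:dp}) with additive term $2e^{-\Lambda}+(1+e)\delta_1\le\delta$.

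\underline{The other clients}. Let $m=1$, so that all pads are independent and uniform. If $i$ is in the team, any partial sum that it passes to another client contains $k_i$, which only $i$ and the server know. That sum is uniform and independent of $o$ and of the other clients' inputs, pads and coins. The remaining messages from $i$ to other clients do not involve $\zeta_i$.

Reveal every value $o$ to the other clients, since these values determine the announced models. They do not know $Z'$. Given $y$ and $Z$, the value $o$ has density $\nu(\cdot-y-Z)$. The same likelihood-ratio bound, composition and comparison of executions apply. \hfill$\square$

\section{Proof of Lemma \ref{lem:conv}}
Let $A$ be the selected team of a measurement, and put $p_i=\Pr[i\in A]/a$. Then $\sum_ip_i=1$ and $p_i\le4/n$. Define $\hat f=\sum_ip_iF(\cdot,\zeta_i)$.

\underline{The data}. Independent centered vectors with $\|Y_i\|\le c_i$ satisfy $\|\sum_iY_i\|\le3(\Lambda\sum_ic_i^2)^{1/2}$ except with probability $e^{-2\Lambda}$. This follows from the second-moment bound on the expected norm and McDiarmid's inequality. The vectors $\nabla F(x^*,\zeta_i)$ are independent and centered. Hence, except with probability $e^{-2\Lambda}$,
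\begin{align}
\|\nabla\hat f(x^*)\|\le12\kappa\sqrt{\Lambda/n}.
\label{eq:data}
\end{align}
Call a team \emph{good} if $\|\sum_{i\in A}\nabla F(x^*,\zeta_i)\|\le6\kappa\sqrt{a\Lambda}$. Each fixed team is good except with probability $e^{-2\Lambda}$. By Markov's inequality, except with probability $e^{-\Lambda}$ over the data, a team drawn from the plan is good with probability at least $1-e^{-\Lambda}$. Fix data with this property and with (\ref{eq:data}).

\underline{One round}. Condition on $x^k$, and suppose that $\|x^k-x^*\|\le r_k$. The measurements of round $k$ are now independent and identically distributed. The unclipped sum $\tilde y=\sum_{i\in A}\tilde v_i$ satisfies $\E[\xi\tilde y/a]=\nabla\hat f(x^k)$. For a good team, smoothness gives
\begin{align}
\Big\|\sum_{i\in A}\nabla F(x^k,\zeta_i)\Big\|\le6\kappa\sqrt{a\Lambda}+\kappa ar_k.
\end{align}
Apply Hoeffding's inequality to $\xi$ and to the rounding errors. Except with probability $(2N+5)e^{-\Lambda}$, the team is good, every $|\tilde v_i|$ is at most $2\kappa\sqrt{2\Lambda}+1\le\Lambda$, and
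\begin{align}
|\tilde y|\le\sqrt{2\Lambda}\big(6\kappa\sqrt{a\Lambda}+\kappa ar_k\big)+\sqrt{a\Lambda}\le\tau_k.
\end{align}
On this event $y=\tilde y$ and (\ref{eq:unbiased}) applies. We always have $|\tilde y|/a\le2\kappa\sqrt d+1$. Therefore
\begin{align}
&\|\E\hat g-\nabla\hat f(x^k)\|\nonumber\\
&\le\sqrt d\Big(\frac{16\tau_k}a+2\kappa\sqrt d+1\Big)(2N+5)e^{-\Lambda}\le\frac1N.
\label{eq:bias}
\end{align}
By Hoeffding's inequality in each coordinate, except with probability $2de^{-\Lambda}$,
\begin{align}
\|g^k-\E\hat g\|\le\frac{16\tau_k}a\sqrt{\frac{2d}{\Lambda^3M}}=O\Big(\frac{r_k}{\sqrt\Lambda}\Big).
\label{eq:fluct}
\end{align}
The last step uses $M\ge d$ and $(\bar\tau/a)\sqrt{d/M}\le r_k$.

\underline{Contraction}. The gradient of $\hat f$ is $1$-strongly monotone and $\kappa$-Lipschitz. So the map $x\mapsto x-\nabla\hat f(x)/\kappa^2$ has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}\le1-1/(2\kappa^2)$. Projection is non-expansive. Combining (\ref{eq:data}), (\ref{eq:bias}) and (\ref{eq:fluct}) with $r_k\ge\Lambda/\sqrt n$, we obtain
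\begin{align}
\|x^{k+1}-x^*\|\le\Big(1-\frac1{2\kappa^2}+O(\Lambda^{-1/2})\Big)r_k\le r_{k+1}
\end{align}
when $C$ is large. The induction starts because $\|x^0-x^*\|\le1\le r_0$.

For large $C$ we have $r_\Lambda=\bar r$, and the total failure probability is at most $1/(4N)$. Since $\mathcal X$ has diameter two, the error is at most $\bar r^2+1/N$. Substituting (\ref{eq:tau}) completes the proof. \hfill$\square$

\section{Proof of Lemma \ref{lem:score}}
Information is measured in nats. Given $\theta$, the scores are independent and centered, and $\E\|S_A\|^2\le\frac43d|A|$. By Jensen's inequality, this handles the first term in $\Phi(A)$.

\underline{Information about one client}. Fix $\theta$ and all data except $\zeta_i$. Let $P_z$ be the law of $\Pi$ when $\zeta_i=z$, and let $Q$ be the mixture of these laws. Every $z$ has probability at least $4^{-d}$, so $R=dP_z/dQ\le4^d$. Privacy gives
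\begin{align}
\E_Q(R-e^\eps)_+\le\delta,\qquad\E_Q(1-e^\eps R)_+\le\delta.
\end{align}
The function $\psi(t)=t\ln t-t+1$ is convex, has $\psi(0)=1$ and $\psi'(t)=\ln t$, and is at most $\eps^2$ on $[e^{-\eps},e^\eps]$. Hence, for $0\le t\le4^d$,
\begin{align}
\psi(t)\le\eps^2+2d(t-e^\eps)_++(1-e^\eps t)_+.
\end{align}
It follows that $\mathrm{KL}(P_z\|Q)=\E_Q\psi(R)\le\eps^2+3d\delta\le2\eps^2$. The chain rule and the independence of the data now give, for every $A'\subseteq V$,
\begin{align}
I(\zeta_{A'};\Pi\mid\theta)\le\sum_{i\in A'}I(\zeta_i;\Pi\mid\theta,\zeta_{-i})\le2\eps^2|A'|.
\label{eq:mi}
\end{align}

\underline{Revealing a cut}. Fix $s$ and remove a set of links attaining $\cut_s(A)$. Let $V_1,V_2,\dots$ be the resulting components, and put $A_u=A\cap V_u$, so that $|A_u|\le s$. Let $W$ contain all direct conversations between different components. Let $W_u$ contain those involving $V_u$, and let $\beta_u$ be their total capacity. Then $\sum_u\beta_u\le2\,\cut_s(A)$.

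Given $\theta$, the data and coins of the components and of the server are initially independent. Each message in $(\Pi,W)$ is a function of earlier messages in $(\Pi,W)$ and of the data and coins of one component or of the server. Conditioning on such a message preserves independence. By induction, the components' data are independent given $(\theta,\Pi,W)$.

Apply the same argument to $V_u$ and its complement. Given $(\theta,\Pi,W_u)$, the data of $V_u$ are independent of the data and coins outside $V_u$, which determine the rest of $W$. Since $W_u$ has entropy at most $\beta_u$, (\ref{eq:mi}) gives
\begin{align}
I(\zeta_{A_u};\Pi,W\mid\theta)&=I(\zeta_{A_u};\Pi,W_u\mid\theta)\nonumber\\
&\le2\eps^2|A_u|+\beta_u.
\label{eq:micut}
\end{align}

\underline{From information to scores}. Put $\mu_u=\E[S_{A_u}\mid\theta,\Pi,W]$. For $u\ne u'$, conditional independence gives
\begin{align}
\E\langle\mu_u,\mu_{u'}\rangle=\E\langle S_{A_u},S_{A_{u'}}\rangle=0.
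\end{align}
Each coordinate of each score ranges over an interval of length at most $8/3$. By Hoeffding's lemma, $\ln\E[e^{\langle v,S_{A_u}\rangle}\mid\theta]\le s\|v\|^2$ for every $v\in\mathbb R^d$.

Let $J_u$ be the relative entropy of the posterior law of $\zeta_{A_u}$ with respect to its law given $\theta$. The variational formula for relative entropy gives $\langle v,\mu_u\rangle\le J_u+s\|v\|^2$. Taking $v=\mu_u/(2s)$ yields $\|\mu_u\|^2\le4sJ_u$. The mean of $J_u$ is the mutual information in (\ref{eq:micut}). By Jensen's inequality and orthogonality,
\begin{align}
\E\big\|\E[S_A\mid\theta,\Pi]\big\|^2&\le\sum_u\E\|\mu_u\|^2\nonumber\\
&\le8s\big(\eps^2|A|+\cut_s(A)\big).
\end{align}
Minimizing over $s$ completes the proof. \hfill$\square$

\section{Proof of Lemma \ref{lem:packing}}
We use the region-growing lemma of \cite{lr} in the following form. Let the links have lengths $z_e\ge0$ with $\sum_eB_ez_e\le1$. For every $r>0$, the vertices can be partitioned into clusters of diameter at most $r$ so that the links between clusters have total capacity at most $c_0\ell/r$. Here $c_0$ is an absolute constant.

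Fix such lengths, and prices $y_i\ge0$ with $\sum_{i\in U}y_i\le1$. We claim that some team $A\subseteq U$ of size $a$ and some tree $T$ containing it satisfy
\begin{align}
\sum_{i\in A}y_i\le\frac{2a}n,\qquad\sum_{e\in T}z_e\le\sigma:=\frac{64c_0\ell^2a}D.
\label{eq:dual}
\end{align}

\underline{Clusters at every scale}. Let $U_0=\{i\in U:y_i\le2/n\}$, so that $|U_0|\ge n/2$. The hypothesis gives $\cut_{8a}(U)>0$, and hence $8a<n$. Thus there are at most $\ell$ scales $s=1,2,4,\dots,8a$.

At scale $s$, apply region growing with $r_s=2c_0\ell s/D$. The cut has capacity at most $D/(2s)$. Call a member of $U_0$ \emph{sparse at scale $s$} if its cluster contains at most $s$ members of $U_0$. The set of these members has $\cut_s$ less than $D/s$, so it has size less than $n/(4\ell)$. Let $U_1$ consist of the members of $U_0$ that are sparse at no scale. Then $|U_1|\ge n/4$, and at most $n/s$ clusters of scale $s$ meet $U_1$.

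\underline{A short forest}. In each cluster that meets $U_1$, choose a representative from $U_1$. Join every member of $U_1$ by a shortest path to the representative of its scale-$1$ cluster. For $s<8a$, join every scale-$s$ representative to the representative of its scale-$2s$ cluster. The partitions need not be nested. The total length is at most
\begin{align}
nr_1+\sum_{s<8a}\frac ns\,r_{2s}\le2\ell nr_1,
\end{align}
where the sum is over scales. Every member of $U_1$ is now connected to a scale-$8a$ representative. So a spanning forest of these paths covers $U_1$ with at most $n/(8a)$ trees.

Walk around each tree, traversing each link twice, and list its members of $U_1$ in order of first visit. Split each list into consecutive blocks of size $a$ and discard the remainder. The number of blocks is at least $|U_1|/a-n/(8a)\ge n/(8a)$. They occupy non-overlapping portions of the walks, whose total length is at most $4\ell nr_1$. Some block is therefore connected by a walk of length at most $32\ell ar_1=\sigma$. This block and a spanning tree of its walk satisfy (\ref{eq:dual}).

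\underline{Duality}. Consider the finite game in which one player picks $(A,T)$ and the other picks a client $i\in U$ or a link $e$. The first player pays $\mathbf 1[i\in A]\,n/(2a)$ or $\mathbf 1[e\in T]/(\sigma B_e)$, respectively. Given a mixed strategy of the second player, let $y_i$ be the probability of $i$, and let $z_e$ be the probability of $e$ divided by $B_e$. By (\ref{eq:dual}), the first player has a response with expected payment at most two.

By the minimax theorem, one distribution over $(A,T)$ pays at most two against every $i$ and every $e$. That is, $\Pr[i\in A]\le4a/n$ and $\Pr[e\in T]\le2\sigma B_e$. \hfill$\square$

\end{document}
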